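# Minimax Estimation of Step Regression Functions, Uniformly over ARMA and General Stationary Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function with at most $k$ jumps, of arbitrary heights and positions, is observed at $n$ ordered design points. The errors are stationary and Gaussian, with variance at most a known $\sigma^2$, and may be arbitrarily strongly correlated. We determine the minimax mean squared error for estimating the function up to an additive constant. For ARMA$(p,q)$ errors of fixed orders $p\ge1$, $q\ge p-1$, put $r=\min(2p+1,2q+2)$. The risk has exact order $\sigma^2(k^2\log n)^{1-1/r}n^{-1/r}$ if $k\le n^\alpha$ with $\alpha<1/(2r-2)$, and it does not tend to zero if $k\ge n^{1/(2r-2)}$. Over all stationary Gaussian errors, uniform consistency is possible if and only if $k=o(\sqrt{\log n})$, and the risk is then asymptotic to $\pi^2\sigma^2k^2/(2\log n)$. This constant is attained by a partially whitened total variation fit. Ordinary least squares is not uniformly consistent even with AR(1) errors and one jump of known position.

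**Key Words:** Nonparametric regression; correlated errors; prewhitening; change points; minimax risk.

**AMS subject classification:** 62G08, 62C20, 62M10.

## 1 Introduction

Two questions recur in nonparametric regression with correlated errors: how much can be gained by using the correlation, and when can a trend be distinguished from it? Opsomer et al. (2001) review both. Vilar-Fernández and Francisco-Fernández (2002) whitened AR(1) errors before fitting local polynomials. For a fixed coefficient $\rho$ they obtained the same limit distribution as without whitening, but their simulations showed a gain for $\rho$ near one. They also regarded the passage to ARMA errors as conceptually straightforward.

Their findings suggest measuring risk uniformly over the correlation, with only the error variance bounded. A smooth trend cannot then be estimated at all (compare Hart and Wehrly, 1986). We show that a step function can. The use of the dependence becomes indispensable, and the rate depends on the ARMA orders.

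For independent errors, the minimax risk over functions with $k\ge2$ jumps has order $\sigma^2k\log(en/k)/n$ (Gao et al., 2020). Fixed dependence structures were treated by Johnstone and Silverman (1997), Lavielle and Moulines (2000), Chakar et al. (2017) and Enikeeva et al. (2020). Berkes et al. (2006) discriminate between a change in mean and long memory. The closest works are Keshavarz et al. (2018) and Romano et al. (2022), who show that under infill asymptotics strong correlation makes jumps easier to find. They work with a given covariance function, or with one dominated by a working model. We know of no earlier minimax rate for estimation over a whole ARMA family, or over all stationary Gaussian errors.

Consider the fixed design model
$$Y_t=m(x_t)+\varepsilon_t,\qquad x_1<\dots<x_n. \tag{1.1}$$
We identify $m$ with the vector $(m_t)=(m(x_t))$, and write $\Delta m_t=m_{t+1}-m_t$ and $\Lambda=\log n$. Let $\mathcal M_k$ be the set of vectors with at most $k$ nonzero increments, where $k=k_n\ge1$. Neither the heights nor the spacings of the jumps are restricted.

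Let $\mathcal E$ be the class of all centred stationary Gaussian sequences with variance at most $\sigma^2$. Let $\mathcal E_{p,q}\subset\mathcal E$ consist of the causal ARMA sequences of orders at most $p$ and $q$. Their roots may be arbitrarily close to the unit circle. Such errors can be almost constant, so the level of $m$ cannot be recovered, and we use
$$\mathcal L(\hat m,m)=\min_{c\in\mathbb R}\frac1n\sum_{t=1}^n(\hat m_t-m_t-c)^2,\qquad R_n(k,\mathcal F)=\inf_{\hat m}\sup_{m\in\mathcal M_k,\ \varepsilon\in\mathcal F}E\,\mathcal L(\hat m,m).$$
The choice $\hat m=Y$ gives $R_n(k,\mathcal E)\le\sigma^2$.

Several classical ideas enter the proofs. Conjugate Fourier series detect jumps through a logarithmic divergence (Lukács, 1920). The worst noise for a known signal has a spectrum proportional to the modulus of the signal's transform (see Kassam and Poor, 1985). Sums of AR(1) processes imitate long memory (Granger, 1980). We also use equilibrium measures (Landkof, 1972) and a moment argument from multiplicative chaos (Kahane and Peyrière, 1976; Kahane, 1985). A related detection threshold on trees appears in Arias-Castro et al. (2008).

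Section 2 introduces two estimators, and Section 3 states the minimax results. Section 4 compares them with classical procedures. All proofs are given in Section 5.

## 2 Definition of the estimators

Both estimators are defined for large $n$. Their tuning constants were chosen to keep the proofs simple.

**An estimator for ARMA errors.** Put
$$r=\min(2p+1,2q+2),\qquad \psi=(k^2\Lambda)^{1-1/r}n^{-1/r}.$$
Let $L$ be the largest power of two not exceeding $n\psi^2/k^2$, and $n'$ the largest multiple of $L$ not exceeding $n$. For a power of two $h$, cut $\{1,\dots,n'\}$ into consecutive bins of length $h$, the last possibly shorter. Let $\Pi_h$ replace each entry of a vector by its bin mean.

1. For $\ell=1,2,4,\dots,L$, let $D_{\ell,j}$ be the mean of $Y$ on bin $j+1$ minus its mean on bin $j$, for bins of length $\ell$. Let $\delta_\ell$ be the $(2k+1)$th largest of the $|D_{\ell,j}|$. Choose $\hat\ell$ to minimize $\delta_\ell$, and put $\hat\delta=\delta_{\hat\ell}$.
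2. Retain the $2k$ differences $D_{\hat\ell,j}$ of largest modulus. On bin $b$, let $S_t$ be the sum of the retained differences with $j<b$.
3. Let $\hat h$ be the smallest power of two that is at least $\max\{L,\ n\min(1,\sigma^2\psi/(k^2\hat\delta^2))\}$. Put $\tilde m=S+\Pi_{\hat h}(Y-S)$ on $\{1,\dots,n'\}$, and $\tilde m_t=Y_t$ for $t>n'$.
4. Let $\hat m_{A,t}$ be the point of $[Y_t-8\sigma\sqrt\Lambda,\ Y_t+8\sigma\sqrt\Lambda]$ nearest to $\tilde m_t$.

Thus $\hat m_A$ removes the jumps at the scale where the noise is quietest and smooths what remains. It uses $k,r,\sigma$, but no ARMA coefficient.

**An estimator for general errors.** Put $\kappa=\Lambda^{12}/n$ and $\rho=1-\kappa$, and define
$$G(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{it\omega}}{|1-\rho e^{i\omega}|}\,d\omega,\qquad w_s=\rho^{-1/2}+2G(s)+2G(n-s).$$
With $\lambda_s=\sigma w_s(\sqrt{2\Lambda}+2\Lambda^{1/4})$, let $\hat m_H$ minimize
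$$\frac12\sum_{s,t=1}^{n-1}G(s-t)\,\Delta(Y-\theta)_s\,\Delta(Y-\theta)_t+\sum_{s=1}^{n-1}\lambda_s|\Delta\theta_s| \tag{2.1}$$
over $\theta\in\mathbb R^n$. This convex problem determines $\hat m_H$ up to a constant, and it does not involve $k$.

The penalty is a weighted total variation, as in Mammen and van de Geer (1997). At frequencies well above $\kappa$, the quadratic term has symbol close to $|1-\rho e^{i\omega}|$. Full AR(1) whitening would give the square of this symbol, so (2.1) whitens halfway.

## 3 Asymptotic analysis

The ARMA results use the following assumptions.

**A.1.** The errors belong to $\mathcal E_{p,q}$, where $p\ge1$ and $q\ge p-1$ are fixed.

**A.2.** $k\le n^\alpha$ for a fixed $\alpha<1/(2r-2)$.

Under A.1, $r=2p$ if $q=p-1$, and $r=2p+1$ otherwise. Let $Z_{\ell,j}$ be the difference $D_{\ell,j}$ computed from the errors. Its variance $V(\ell)$ is twice the variance introduced by Allan (1966). The first result says that an ARMA process can be noisy around only a few scales.

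**Proposition 3.1.** *Under A.1 there are $T_1,\dots,T_p\ge1$, depending on the error law, such that, with $T_0=1$ and $T=\max_iT_i$, for every $\ell\ge1$,*
$$V(\ell)\le C\sigma^2\sum_i\min\Big(\frac{\ell}{T_i},\frac{T_i}{\ell}\Big),\qquad \operatorname{Var}\Big(\sum_{t=1}^{\ell}\varepsilon_t\Big)\le C\sigma^2T\ell .$$
*The first sum runs over $1\le i\le p$ if $r$ is even, and over $0\le i\le p$ if $r$ is odd. The constant depends only on $p,q$.*

The next result lets $\delta_\ell$ measure the noise, although sample variances need not concentrate uniformly over $\mathcal E_{p,q}$.

**Proposition 3.2.** *Under A.1 and A.2, the following holds with probability at least $1-Cn^{-6}$. For every $\ell\in\{1,2,4,\dots,L\}$ and every set $B$ of at most $4k$ indices,*
$$\max_j|Z_{\ell,j}|\le C\max_{j\notin B}|Z_{\ell,j}|,$$
*where $1\le j<n'/\ell$. The constant depends only on $p,q,\alpha$.*

**Theorem 3.1.** *Assume A.1.*

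*(a) Under A.2 there are $c,C>0$, depending only on $p,q,\alpha$, such that for large $n$*
$$c\,\sigma^2\psi\le R_n(k,\mathcal E_{p,q})\le\sup_{\mathcal M_k,\ \mathcal E_{p,q}}E\,\mathcal L(\hat m_A,m)\le C\sigma^2\psi .$$

*(b) If $k\ge n^{1/(2r-2)}$, then $R_n(k,\mathcal E_{p,q})\ge c\,\sigma^2$ for large $n$.*

We now drop the ARMA structure. No mixing, ergodicity or spectral density is assumed.

**Theorem 3.2.** *(a) Uniformly in $1\le k\le\sqrt{\log n}$,*
$$\sup_{\mathcal M_k,\ \mathcal E}E\,\mathcal L(\hat m_H,m)\le(1+o(1))\frac{\pi^2\sigma^2k^2}{2\log n}.$$
*The same bound holds if an unknown deterministic vector $g$ with $\max_t|\Delta g_t|\le\sigma\kappa$ is added to $Y$.*

*(b) If $k=o(\sqrt{\log n})$, then*
$$R_n(k,\mathcal E)=(1+o(1))\frac{\pi^2\sigma^2k^2}{2\log n}.$$

For equally spaced points in $[0,1]$, the condition on $g$ covers every fixed Lipschitz function when $n$ is large. So the jump component of a piecewise smooth regression function is recovered with the same risk.

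**Corollary 3.1.** *For large $n$ and all $k\ge1$, $R_n(k,\mathcal E)\asymp\sigma^2\min(1,k^2/\log n)$. In particular, $R_n(k,\mathcal E)\to0$ if and only if $k=o(\sqrt{\log n})$.*

Each lower bound is proved with a single error law, depending on $n$ and $k$. Revealing the covariance to the statistician would therefore not improve the results. For Theorem 3.2 the main part of that law is flicker noise, with spectral mass proportional to $1/|\sin(\omega/2)|$.

## 4 Comparison with classical estimators

Our comparison is theoretical, and no simulations are reported.

**Proposition 4.1.** *Take the supremum of the risk over $\mathcal E_{1,0}$. It stays bounded away from zero in each of the following cases.*

*(i) Any estimator, over a class containing $0$ and the line $m_t=at/n$, with $a>0$ fixed.*

*(ii) Least squares, for one jump at the known position $\lfloor n/2\rfloor$.*

*(iii) Any estimator linear in $Y$ with nonrandom weights, over $\mathcal M_1$.*

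Case (iii) includes ordinary and whitened local polynomials with nonrandom tuning parameters. By (ii) and Theorem 3.1, using the dependence improves on least squares by a factor of order at least $\sqrt{n/\log n}$, even when only least squares is told where the jump is.

Table 1 lists some cases of the two theorems.

| Errors | Minimax risk$/\sigma^2$ | Range |
|---|---|---|
| AR(1) | $\asymp k(\log n/n)^{1/2}$ | $k\le n^\alpha$, $\alpha<1/2$ |
| ARMA(1,1) | $\asymp(k^2\log n)^{2/3}n^{-1/3}$ | $k\le n^\alpha$, $\alpha<1/4$ |
| ARMA(2,1) | $\asymp(k^2\log n)^{3/4}n^{-1/4}$ | $k\le n^\alpha$, $\alpha<1/6$ |
| All stationary Gaussian | $\sim\pi^2k^2/(2\log n)$ | $k=o(\sqrt{\log n})$ |

*Table 1: Minimax risks over $\mathcal M_k$.*

Adding a single moving average parameter to the AR(1) model thus changes the exponent of $n$. We have not determined the exact order for $q<p-1$, or for $k$ just below $n^{1/(2r-2)}$. Some distributional assumption is needed, because a stationary two-state chain that switches about once in $n$ steps is itself a step function.

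## 5 Proofs

We take $\sigma=1$ and $n$ large. The letters $c,C$ denote positive constants that may change from line to line. Other notation is local to each proof.

We use one standard bound. Suppose two sets of mean vectors are at distance at least $\delta$ in the seminorm $\mathcal L^{1/2}$. Suppose also that priors on them give data laws at total variation distance at most $\beta$. The squared distances from any estimate to the two sets add up to at least $\delta^2/2$. Integrating against the minimum of the two densities gives
$$\text{minimax risk}\ \ge\ \delta^2(1-\beta)/4. \tag{5.1}$$

**Proof of Proposition 3.1.** Put $x=|\sin(\omega/2)|$. The spectral density equals $P_1(x^2)/P_2(x^2)$, where the polynomials $P_1,P_2$ have degrees at most $q,p$, and $P_2>0$ on $[0,1]$. For each root $z$ of $P_2$ form the number $\min(1,|z|^{1/2})$. Complete the list with ones to obtain $y_1\le\dots\le y_p$, and put $T_i=1/y_i$.

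Let $\mu(y)\le1$ be the spectral mass of $\{y/2<x\le y\}$. We claim that
$$\mu(y)\le C\sum_i\min\big(yT_i,\ 1/(yT_i)\big),\qquad 0<y\le1, \tag{5.2}$$
with the range of $i$ in the statement. This is trivial when $y$ is within a factor $4$ of some $y_i$.

Every other $y$ lies in $I_0=(0,y_1/2]$, in some $I_i=[4y_i,y_{i+1}/2]$ with $1\le i<p$, or in $I_p=[4y_p,1]$. For $y\in I_i$ and $y/2<x\le y$, factorization shows that $P_2(x^2)$ is comparable to a fixed multiple of $x^{2i}$. Equivalence of norms on polynomials of degree at most $q$ then gives
$$\mu(y)\asymp\sum_{j=0}^qa_jy^{2(j-i)+1},\qquad y\in I_i,$$
with $a_j\ge0$ not depending on $y$. The implied constants depend only on $p,q$.

Each term is at most $C$ throughout $I_i$, and its exponent is a nonzero integer. A term with positive exponent is therefore at most $Cy/y_{i+1}$, where $y_{p+1}=1$. A term with negative exponent is at most $Cy_i/y$. There are no negative exponents when $i=0$, and no positive ones when $i=p$ and $q=p-1$. This proves (5.2).

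The squared gain of the filter defining $Z_{\ell,j}$ is
$$\frac{4\sin^4(\ell\omega/2)}{\ell^2x^2}\le4\min\big((\ell x)^2,(\ell x)^{-2}\big).$$
That of a sum of $\ell$ terms is at most $\min(\ell^2,x^{-2})$. Summing (5.2) against these bounds over $y=1,\frac12,\frac14,\dots$ gives both assertions. □

**Proof of Proposition 3.2.** By A.2, $\psi\le n^{-\eta}$ for some $\eta>0$. Hence $J=n'/\ell-1\ge ck^2n^{2\eta}$. Fix $\ell$ and write $Z_j=Z_{\ell,j}$, defined for all integers $j$.

Let the autoregressive polynomial be $\prod_{i=1}^p(1-\rho_iz)$, with $|\rho_i|<1$. For $1\le d\le4kp+1$, write
$$\prod_{i=1}^p(1-\rho_i^{d\ell}z)=\sum_{i=0}^pc_iz^i,\qquad W_j=\sum_{i=0}^pc_iZ_{j-id},\qquad W'_j=\sum_{i=0}^pc_iZ_{j+id}.$$
The $c_i$ are real, $c_0=1$ and $\sum|c_i|\le2^p$. The variables $W_j,W_j'$ have a common variance $s^2$.

The polynomial $\prod_i(1-\rho_i^{d\ell}z^{d\ell})$ is divisible by the autoregressive polynomial. It therefore filters $\varepsilon$ into a moving average of order at most $pd\ell+q$. With $f=pd+q+2$, it follows that $W_f,W_{2f},\dots$ are independent. They also involve disjoint sets of the $Z_j$.

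At least $ckn^{2\eta}$ of these variables have index at most $J$. Each has modulus at least $s\sqrt{\eta\Lambda}$ with probability at least $n^{-\eta}$. So more than $4k$ of them do, except with probability $\exp(-cn^\eta)$. Moreover, $|W_j|,|W'_j|\le4s\sqrt\Lambda$ for all $1\le j\le J$, except with probability $4n^{-7}$. There are at most $n$ pairs $(\ell,d)$, so all these events hold together with probability at least $1-Cn^{-6}$.

Assume they hold. Fix $B$ and put $z=\max_{j\notin B}|Z_j|$. For each $d$, one of the large variables $W_{if}$ involves no index in $B$. Hence $s\sqrt{\eta\Lambda}\le2^pz$, and so all $|W_j|,|W_j'|\le Cz$.

Given $j\ge J/2$, at most $4kp$ values of $d$ put one of $j-d,\dots,j-pd$ in $B$. For any other $d$ we get $|Z_j|\le|W_j|+2^pz\le Cz$. For $j<J/2$, use $W'_j$ instead. □

**Proof of Theorem 3.1: upper bound.** Put $u=(nk^2\Lambda)^{-1/r}$. Then
$$\psi=k^2\Lambda u=u^{1-r}/n,\qquad L\ge\Lambda u^{2-r}/2. \tag{5.3}$$
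Let $\mathcal A$ be the event of Proposition 3.2, intersected with the events that all $|\varepsilon_t|\le4\sqrt\Lambda$ and all $|Z_{\ell,j}|\le4\sqrt{\Lambda V(\ell)}$. Its complement has probability $O(n^{-6})$. By step 4 the loss never exceeds $(8\sqrt\Lambda+\max|\varepsilon_t|)^2$, so this complement contributes $o(\psi)$ to the risk. We work on $\mathcal A$.

At each scale, at most $2k$ differences have a nonzero signal part. Hence $\delta_\ell\le\max_j|Z_{\ell,j}|$. Apply Proposition 3.2 with $B$ consisting of these indices and the indices of the $2k$ largest $|D_{\ell,j}|$. We obtain
$$\delta_\ell^2\le16\Lambda V(\ell)\le64\Lambda,\qquad \max_j|Z_{\ell,j}|\le C\delta_\ell. \tag{5.4}$$
As $\Lambda\psi\to0$, the lower limit $L$ in step 3 is inactive. Thus
$$h_0\le\hat h<2h_0,\qquad h_0=n\min\big(1,\psi/(k^2\hat\delta^2)\big).$$

Put $\bar m=\Pi_{\hat\ell}m$, and let $\bar\varepsilon$ be the mean of $\varepsilon_1,\dots,\varepsilon_{n'}$. On $\{1,\dots,n'\}$,
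$$\tilde m-\bar m-\bar\varepsilon=-(I-\Pi_{\hat h})(\bar m-S)+(\Pi_{\hat h}\varepsilon-\bar\varepsilon). \tag{5.5}$$

*The first term.* At a retained index, the increment of $\bar m-S$ is $-Z_{\hat\ell,j}$. At the other indices it vanishes, apart from at most $2k$ of them, where its modulus is at most $\hat\delta+|Z_{\hat\ell,j}|$. By (5.4), $\bar m-S$ has total variation at most $Ck\hat\delta$. The sum of squares of the first term is therefore at most $C\hat hk^2\hat\delta^2\le Cn\psi$.

*The second term.* It vanishes if $\hat h\ge n'$. Otherwise $v=\hat\delta^2/\Lambda$ exceeds $u$, and $\hat h\ge nu/v$. We claim that in this case
$$T\le Cv^{1-r}. \tag{5.6}$$

By (5.4), $v\le16V(\ell)$ at every scale examined. Proposition 3.1 then shows that every real $x\in[1,L]$ is within a factor $K=C/v\ge1$ of one of the admitted $T_i$. If $r=2$, take $x=1$ to get (5.6).

If $r>2$, then $(2K)^{r-2}\le L$ by (5.3). Remove the largest of $T_1,\dots,T_p$. On the logarithmic scale, the remaining admitted $T_i$ cover a part of $[1,\infty)$ of length at most $(r-2)\log K$. Indeed, each of $p-1$ values covers at most $2\log K$, and $T_0$ covers $\log K$ when $r$ is odd. Hence some $x\le(2K)^{r-2}$ is within a factor $K$ of $T$. This proves (5.6).

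Consequently,
$$T\le Cu^{2-r}/v=Cn\psi u/v\le C_1\psi\hat h .$$
So $\hat h\ge h_*$, where $h_*$ is the smallest power of two that is at least $T/(C_1\psi)$. This number is not random. If $h_*\ge n'$, the second term always vanishes on $\mathcal A$. Otherwise, since the partitions are nested, its sum of squares is at most $\sum_t(\Pi_{h_*}\varepsilon)_t^2$. By Proposition 3.1 this has expectation at most $CTn/h_*\le Cn\psi$.

*The last step.* The interval in step 4 contains $m_t+\bar\varepsilon$. That step therefore cannot increase the distance to $m_t+\bar\varepsilon$, and it leaves this distance at most $16\sqrt\Lambda$. We have $t\le n'$ and $\bar m_t=m_t$ for all but $(k+1)L$ indices. The exceptional indices contribute at most $CkL\Lambda/n\le C\Lambda\psi^2=o(\psi)$. □

**Proof of Theorem 3.1: lower bounds.** The precision matrix of an AR(1) process with unit variance and coefficient $\rho=1-1/T$ defines the inner product
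$$\langle x,y\rangle=\frac{\rho\sum\Delta x_t\Delta y_t+(1-\rho)^2\sum x_ty_t+\rho(1-\rho)(x_1y_1+x_ny_n)}{1-\rho^2}.$$
For $T\ge1$ this gives
$$|\langle x,y\rangle|\le T\sum|\Delta x_t\Delta y_t|+T^{-1}\sum|x_ty_t|+|x_1y_1|+|x_ny_n|. \tag{5.7}$$

For (a), put $\lambda=\Lambda$. For (b), put $\lambda=1$ and, by monotonicity, take $k=\lfloor n^{1/(2r-2)}\rfloor$. Let $u=(nk^2\lambda)^{-1/r}$ and $\phi=k^2\lambda u=u^{1-r}/n$. In case (a), $\phi=\psi\le n^{-\eta}$. In case (b), $c\le\phi\le1$.

Set $\ell_1=1$ if $r$ is even, and $\ell_1=1/u$ if $r$ is odd. Define $T_i=\ell_i/u$ and $\ell_{i+1}=T_i/u$. Then
$$T_p=n\phi,\qquad \ell_p=u^{2-r}=\frac{n\phi^2}{k^2\lambda}=o(n/k).$$
Let the error be the sum of $p$ independent AR(1) processes with coefficients $1-1/T_i$, plus independent white noise if $r$ is odd. Give each component variance $1/(p+1)$. The sum is ARMA$(p,p-1)$ for even $r$ and ARMA$(p,p)$ for odd $r$, so it belongs to $\mathcal E_{p,q}$.

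Define the ramps $F_\ell(t)=\min(1,(t-\tau)_+/\ell)$. A unit step at $\tau$ splits as
$$1\{t>\tau\}=(F_1-F_{\ell_1})+\sum_{i<p}(F_{\ell_i}-F_{\ell_{i+1}})+F_{\ell_p}.$$
Assign the first piece, which is zero for even $r$, to the white noise. Assign the other pieces, in order, to the $p$ autoregressions. We may suppose that every component is observed separately with its piece of signal, since this only adds information.

Let $\Gamma(\tau,\tau')$ be the sum, over the components, of the precision inner products of the pieces of two steps. All pieces but the last are supported in $(\tau,\tau+\ell_p)$. The increments of every piece are supported in $[\tau,\tau+\ell_p)$. The white noise piece has squared norm at most $C/u$, and $T_i/\ell_i=\ell_{i+1}/T_i=1/u$. Thus (5.7) yields
$$|\Gamma(\tau,\tau')|\le C(1+1/\phi)+Cu^{-1}1\{|\tau-\tau'|<\ell_p\}.$$

In the middle third of $\{1,\dots,n\}$ choose $k$ intervals, each with at least $cn/k$ points, separated by more than $\ell_p$. Draw $\tau_i$ uniformly from the $i$th interval, independently. Put
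$$m_t=a\sum_i1\{t>\tau_i\},\qquad a^2=c_0\lambda u.$$
With an independent copy $(\tau'_i)$, the chi-square divergence of this mixture from the law under $m=0$ satisfies
$$\begin{aligned}1+\chi^2&=E\exp\Big(a^2\sum_{i,j}\Gamma(\tau_i,\tau_j')\Big)\\&\le e^{Cc_0(1+\phi)}\Big(1+\frac{Ck\ell_p}{n}(e^{Cc_0\lambda}-1)\Big)^k\\&\le\exp\big(Cc_0+C\phi^2(e^{Cc_0\lambda}-1)\big).\end{aligned}$$
In both cases this is at most $2$ for a small fixed $c_0$. The total variation distance is then at most $1/2$.

Every such $m$ equals $0$ on the first third and $ka$ on the last third. Hence $\mathcal L(0,m)\ge ck^2a^2=cc_0\phi$, and (5.1) finishes the proof. □

The upper bound in Theorem 3.2 needs some potential theory. Let $Q$ be the sequence with Fourier transform $|1-\rho e^{i\omega}|$, so that convolution with $Q$ inverts convolution with $G$.

**Lemma 5.1.**

*(i) $G$ is even and positive, and $G(t+1)\le\rho G(t)$ for $t\ge0$. Also $\sum_tG(t)=1/\kappa$ and $G(0)\sim\Lambda/\pi$.*

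*(ii) $\sum_t|Q(t)|\le4$. If a bounded sequence $v$ attains a positive maximum at $s$, then $(Q*v)(s)>0$.*

*(iii) For an interval $I\subset\{1,\dots,n\}$, $\|Q*1_I\|_1\le C(\kappa|I|+\Lambda)$.*

*(iv) For every finite $B\subset\mathbb Z$ there is $\mu$, supported in $B$, such that $0\le\mu_s\le1/G(0)$, $G*\mu=1$ on $B$, and $G*\mu\le1$ on $\mathbb Z$.*

*Proof.* Let $b_j=\binom{2j}{j}4^{-j}$. This sequence decreases, and $b_j^2\sim1/(\pi j)$. Expanding $(1-\rho e^{\pm i\omega})^{-1/2}$ gives $G(t)=\sum_{j\ge0}b_jb_{j+|t|}\rho^{2j+|t|}$, and (i) follows.

The transform of $Q$ is a positive multiple of $(1-\beta\cos\omega)^{1/2}$, with $\beta=2\rho/(1+\rho^2)<1$. The binomial series shows that $Q(t)\le0$ for $t\ne0$. Also $\sum Q(t)=\kappa$ and $Q(0)\le2$. Then (ii) follows from
$$(Q*v)(s)=\kappa v_s+\sum_{t\ne0}|Q(t)|(v_s-v_{s-t}).$$

The sequence $Q*1_I$ is nonnegative on $I$, is nonpositive elsewhere, and has a nonnegative sum. Its $\ell^1$ norm is therefore at most
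$$2\sum_{s\in I}(Q*1_I)(s)=\frac1\pi\int_{-\pi}^\pi\Big|\sum_{t\in I}e^{it\omega}\Big|^2|1-\rho e^{i\omega}|\,d\omega .$$
The bound $|1-\rho e^{i\omega}|\le\kappa+|\omega|$ gives (iii).

For (iv), minimize $\frac12\sum_s\mu_s(G*\mu)(s)-\sum_s\mu_s$ over $\mu\ge0$ supported in $B$. The optimality conditions give $G*\mu\ge1$ on $B$, with equality where $\mu_s>0$. By (ii), $G*\mu$ attains its maximum where $\mu_s>0$, so $G*\mu\le1$. Finally, $\mu_sG(0)\le(G*\mu)(s)\le1$. □

**Proof of Theorem 3.2(a).** Let $A=\{s:\Delta m_s\ne0\}$. Put $e=\Delta\hat m_H-\Delta m$, extended by zero to $\mathbb Z$, and let $v=G*e$ and $U=\sup|v_s|$. Define
$$\nu_s=\sum_{t=1}^{n-1}G(s-t)\Delta(\varepsilon+g)_t .$$
The optimality conditions for (2.1) are
$$v_s=\nu_s-\lambda_sz_s,\qquad 1\le s<n, \tag{5.8}$$
where $|z_s|\le1$, and $z_s$ is the sign of $\Delta\hat m_{H,s}$ when this is nonzero.

*Step 1: the noise.* The filter $G*\Delta\varepsilon$ has squared gain
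$$\frac{|1-e^{i\omega}|^2}{\kappa^2+\rho|1-e^{i\omega}|^2}\le\frac1\rho .$$
Its variance is thus at most $1/\rho$, whatever the spectrum. By summation by parts and monotonicity of $G$, the terms with $t\le0$ and with $t\ge n$ have standard deviations at most $2G(s)$ and $2G(n-s)$. So $\nu_s$ has standard deviation at most $w_s$. Its mean has modulus at most $\kappa\sum G(t)=1$.

Hence, outside an event of probability at most $2(k+1)e^{-\sqrt\Lambda/2}$,
$$|\nu_s|\le\lambda_s-1\quad(1\le s<n),\qquad |\nu_s|\le w_s(\Lambda^{1/4}+1)\quad(s\in A). \tag{5.9}$$

By Lemma 5.1(ii), $|v|$ attains its maximum on the support of $e$. Thus $U\le\max_s(\lambda_s+|\nu_s|)$. Since $w_s\le C\Lambda$, we get $EU^4\le C\Lambda^6$, and $U\le C\Lambda^{3/2}$ under (5.9). As $e=Q*v$, every interval $I\subset\{1,\dots,n\}$ satisfies
$$\Big|\sum_{s\in I}e_s\Big|\le CU(\kappa|I|+\Lambda). \tag{5.10}$$
The loss is therefore always at most $C\Lambda^{24}U^2$. By the Cauchy–Schwarz inequality, failure of (5.9) contributes $o(1/\Lambda)$ to the risk.

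Assume (5.9) from now on. By (5.8), for $s\notin A$,
$$e_s>0\ \Rightarrow\ v_s\le-1,\qquad e_s<0\ \Rightarrow\ v_s\ge1. \tag{5.11}$$

*Step 2: the error lies near the true jumps.* Put $f_s=U\sum_{t\in A}G(s-t)/G(0)$. We claim that $|v|\le f$.

Suppose $v-f$, which vanishes at infinity, has a positive maximum at $s$. Then $s\notin A$, because $f\ge U$ on $A$. Therefore $e_s=(Q*(v-f))(s)>0$ by Lemma 5.1(ii). Now (5.11) gives $v_s<0$, a contradiction. The same argument applies to $-v$.

Put $D=\Lambda^2/\kappa=n/\Lambda^{10}$. At distance more than $D$ from $A$ we have $f_s\le kUe^{-\Lambda^2}<1$. So $e_s=0$ there, by (5.11).

*Step 3: the oscillation.* Call $t\in\{1,\dots,n\}$ regular if its distance from $A\cup\{0,n\}$ exceeds $2D$. For regular $x<y$, put $I=\{x,\dots,y-1\}$, $e^I=e1_I$ and $v^I=G*e^I$.

The support of $e^I$ is at distance at least $D$ from the complement of $I$, and $\|e\|_1\le4nU$. On that support, therefore,
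$$|v^I-v|\le4nUG(0)e^{-\Lambda^2}=o(1).$$
Let $B=\{s\in I:e_s>0\}$. By (5.11), $v^I\le0$ on $B\setminus A$. On $B\cap A$ we have $w_s=1+o(1)$, so (5.8) and (5.9) give $v^I\le(1+o(1))\sqrt{2\Lambda}$.

Take $\mu$ from Lemma 5.1(iv). Then
$$\sum_{s\in I}e_s\le\sum_s(G*\mu)(s)\,e^I_s=\sum_{s\in B}\mu_sv^I_s\le(1+o(1))\frac{k\sqrt{2\Lambda}}{G(0)}=(1+o(1))\,k\pi\sqrt{2/\Lambda}.$$
The same holds for $-e$. The left side is the increment of $\hat m_H-m$ from $x$ to $y$. Hence there is a constant $c_*$ such that, at every regular $t$,
$$|\hat m_{H,t}-m_t-c_*|\le(1+o(1))\,\frac{k\pi}{2}\sqrt{2/\Lambda}.$$

There are at most $CkD$ other points, each within distance $CkD$ of a regular point. By (5.10) and $k\le\sqrt\Lambda$, the error at these points is at most $C\Lambda^4$. They add at most $C\Lambda^8kD/n=O(\Lambda^{-3/2})$ to the loss. This proves (a). □

For the matching lower bound, fix $0<\eta<1/9$ and put
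$$N=2n+1,\qquad \omega_j=\frac{2\pi j}{N},\qquad c_j=\frac1{N\sin(\pi j/N)}\quad(1\le j\le n).$$
The $c_j$ decrease, $c_j\le1/(2j)$, and $\sum_{j\le J}c_j=\pi^{-1}\log J+O(1)$ for $J\le n$. For $1\le t,\tau\le n$,
$$1\{t>\tau\}=\sum_{j=1}^nc_j\sin\omega_j(t-\tau-\tfrac12)+\frac tN+\frac12-\frac{\tau+1/2}{N}. \tag{5.12}$$
Indeed, the trigonometric sum has increments $1\{t=\tau\}-1/N$ and is odd about $\tau+\frac12$.

Let $M=\lceil\Lambda^{4/\eta^3}\rceil$, and let $H_\tau$ be the part of that sum with $j>M$. With independent standard normal variables $U_j,V_j$, define the stationary sequence
$$\xi_t=s\sum_{M<j\le n}\sqrt{c_j}\,(U_j\cos\omega_jt+V_j\sin\omega_jt),\qquad s^2=\frac{1-\eta}{\sum_{j\le n}c_j}.$$
Its variance is at most $1-\eta$. Finally, put $a=(1-\eta)\pi\sqrt{2/\Lambda}$ and $I=\{t:|t-n/2|\le\eta n/2\}$. Constants may now depend on $\eta$.

**Lemma 5.2.** *If $\tau$ is uniform on $I$ and independent of $\xi$, the laws of $\xi+aH_\tau$ and $\xi$ are at total variation distance at most $C/\Lambda$.*

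*Proof.* Adding $aH_\tau$ shifts the vector $(U_j,V_j)$. Put $\gamma=a/s$, so that $\gamma^2\to2\pi(1-\eta)$. Define
$$X_J(\tau)=\sum_{M<j\le\min(J,n)}\sqrt{c_j}\,\big(V_j\cos\omega_j(\tau+\tfrac12)-U_j\sin\omega_j(\tau+\tfrac12)\big),$$
$$W_J(\tau)=\exp\big(\gamma X_J(\tau)-\tfrac12\gamma^2\operatorname{Var}X_J(\tau)\big).$$
Let $Z_J$ be the average of $W_J(\tau)$ over $\tau\in I$. Then $Z_M=1$, and $Z_n$ is the likelihood ratio of the mixture for $(U_j,V_j)$. It suffices to bound $E|Z_n-1|$.

Take $J=2^iM<n$. The process $X_{2J}-X_J$ has covariance
$$K(d)=\sum_{J<j\le\min(2J,n)}c_j\cos\omega_jd .$$
Summation by parts gives $|K(d)|\le C\min(1,n/(J|d|))$ for $|d|\le n$.

Cut $I$ into at most $J$ consecutive cells of length at most $\lceil n/J\rceil$, all but the last of exactly that length. Let $x_b$ be the contribution of cell $b$ to $Z_J$. Given the variables with $j\le J$, the second moment of $Z_{2J}-Z_J$ is the average of $W_J(\tau)W_J(\tau')(e^{\gamma^2K(\tau-\tau')}-1)$. It is therefore at most
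$$C\sum_{b,b'}\frac{x_bx_{b'}}{1+|b-b'|}\le C\log J\sum_bx_b^2 .$$

Put $\beta=1+\eta<2$. Conditional Jensen's inequality and $(\sum x_b^2)^{\beta/2}\le\sum x_b^\beta$ give
$$E|Z_{2J}-Z_J|^\beta\le C\log J\sum_bEx_b^\beta .$$
Each cell has probability at most $C/J$, and $EW_J(\tau)^\beta\le CJ^{\gamma^2\beta\eta/(2\pi)}$. A second use of Jensen's inequality bounds the right side by
$$C(\log J)\,J^{-\eta+\gamma^2\beta\eta/(2\pi)} .$$
The exponent tends to $-\eta^3$. Hence $E|Z_{2J}-Z_J|\le CJ^{-\eta^3/4}$. Summing over $i$ gives $E|Z_n-1|\le CM^{-\eta^3/4}\le C/\Lambda$. □

**Proof of Theorem 3.2(b).** In view of (a), only the lower bound is needed. Draw $\tau_1,\dots,\tau_k$ independently and uniformly from $I$, and put
$$m_t=a\sum_i1\{t>\tau_i\},\qquad f=m-a\sum_iH_{\tau_i}.$$
Adding an independent vector cannot increase total variation distance. Applying Lemma 5.2 $k$ times shows that the laws of $\xi+a\sum_iH_{\tau_i}$ and $\xi$ are at distance at most $Ck/\Lambda=o(1)$.

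We use the remaining variance to conceal $f$. In (5.12), extend $t/N$ to the $N$-periodic sequence equal to $|t|/N$ for $|t|\le n$. Its second differences have absolute sum $O(1/N)$ over a period, so its Fourier coefficients are $O((1+j)^{-2})$. On $\{1,\dots,n\}$ we obtain a representation
$$f_t=\sum_{j=0}^n(A_j\cos\omega_jt+B_j\sin\omega_jt).$$

Put $b_j=(EA_j^2+EB_j^2)^{1/2}$. Since $|Ee^{i\omega_j\tau_1}|\le C/j$, we have $E|\sum_le^{i\omega_j\tau_l}|^2\le k+Ck^2/j^2$. Therefore
$$b_0\le Cka,\qquad b_j\le Ca\Big(\frac k{j^2}+\frac{\sqrt k}{j}1\{j\le M\}\Big)\quad(j\ge1).$$
Because $k=o(\sqrt\Lambda)$, it follows that
$$b=\sum_jb_j\le Ca(k+\sqrt k\log M)\to0 .$$

With new independent standard normal variables, define
$$\zeta_t=\sum_{j=0}^n(\eta b_j/b)^{1/2}(U_j'\cos\omega_jt+V_j'\sin\omega_jt).$$
This sequence is stationary with variance $\eta$, so $\varepsilon=\xi+\zeta$ belongs to $\mathcal E$. Given the $\tau_i$, adding $f$ shifts $(U'_j,V'_j)$. The expected Kullback–Leibler divergence of this shift is
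$$\sum_{j:\,b_j>0}\frac{b_j^2}{2\eta b_j/b}=\frac{b^2}{2\eta}\to0 .$$
By Pinsker's inequality, the law of $m+\varepsilon$ is within $o(1)$ of that of $\xi+a\sum_iH_{\tau_i}+\zeta$. It is therefore within $o(1)$ of the law of $\varepsilon$. By symmetry, so is the law of $-m+\varepsilon$.

Every possible $m$ agrees with $ka\,1\{t>n/2\}$ outside $I$, and differs from it by at most $ka$ on $I$. The supports of the priors of $m$ and $-m$ are thus at distance at least $ka(1-3\sqrt\eta)$ in $\mathcal L^{1/2}$. By (5.1),
$$R_n(k,\mathcal E)\ge(1-o(1))(1-\eta)^2(1-3\sqrt\eta)^2\,\frac{\pi^2k^2}{2\Lambda}.$$
Letting $\eta\downarrow0$ completes the proof. □

**Proof of Corollary 3.1.** The upper bound follows from Theorem 3.2(a) and $R_n\le1$. There is $c>0$ such that $R_n(k,\mathcal E)\ge k^2/\Lambda$ for all large $n$ and all $k\le c\sqrt\Lambda$. Otherwise a sequence with $k=o(\sqrt\Lambda)$ would contradict Theorem 3.2(b). Monotonicity in $k$ covers the remaining values. □

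**Proof of Proposition 4.1.** In (i) and (ii), take AR(1) errors with unit variance and $\rho=1-1/n$.

For (i), (5.7) bounds the Kullback–Leibler divergence between the two means by $Ca^2$. Their total variation distance thus stays below one, while $\mathcal L(0,m)\to a^2/12$. Apply (5.1).

For (ii), the error in the fitted jump is the difference between the two half-sample means of $\varepsilon$. Its variance converges to that of $2\int_{1/2}^1X-2\int_0^{1/2}X$, where $X$ has covariance $e^{-|s-t|}$. This limit is positive.

For (iii), write the estimator as $AY$. Since $\mathcal M_1$ is a cone, finite maximum risk requires $(A-I)m$ to be constant for every $m\in\mathcal M_1$. These vectors span $\mathbb R^n$, so $AY$ equals $Y$ up to a constant. Under white noise its risk is $1-1/n$. □
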